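# A Short Proof that Regular Patterns with Fixed Block Length Are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain, Reischuk, Stephan and Zeugmann showed that their algorithm LRP exactly identifies a pattern $x_0\alpha_1x_1\ldots\alpha_mx_m$, with terminal blocks of known length $c$, from polynomially many random examples with high probability. We give a simpler proof for the same algorithm and the same distributions. Matching all blocks but one greedily from the two ends of an example partitions the language into cells. In each cell, a single string accounts for the required advantage of the correct block. As a by-product, we obtain a learner that needs no quantitative knowledge of the distribution.

## 1 Introduction

Pattern languages go back to Angluin [1]. Shinohara [11] studied the *regular* patterns, in which no variable is repeated, and allowed variables to be erased. Miyano *et al.* [8] proved that the consistency problem for these patterns is NP-complete, so it is natural to seek efficient learners under assumptions on the distribution of the data.

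Case *et al.* [4] (see also [3, 5]) found such a learner for patterns whose terminal blocks all have length $c$. Their model, *probabilistically exact learning*, is also known as stochastic finite learning (cf. Rossmanith and Zeugmann [10]). Their Algorithm ***LRP*** determines the blocks from left to right. It matches the known blocks as early as possible in each example and takes a vote on the next $c$ symbols.

The difficulty is to show that the correct block leads this vote by an inverse polynomial margin. The proof in [4] compares strings of consecutive lengths through a $|\Sigma|$-to-1 map (Claim 1 there) and a monotonicity property of densities (Lemma 3). It then finds a length at which a density jumps (Claim 2). A second jump argument justifies the stopping rule, and the pattern $x_0$ is treated separately.

For $c=1$ the target languages are the principal shuffle ideals. Angluin *et al.* [2] learn them by statistical queries under the uniform distribution, also by examining the symbol after a leftmost match. Chen [6] treats i.i.d. and Markovian symbols, and Mousawi *et al.* [9] treat membership and contrastive queries. These works concern other learning models. We know of no proof of the theorem of [4] besides that of its authors.

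The idea of the present proof is to match from *both* ends. To analyze the vote on $\alpha_i$, fix the shortest prefix $u$ of an example containing the earlier blocks and the shortest suffix $v$ containing the later ones. The examples with these ends form the cell

$$u\,\Sigma^*\alpha_i\Sigma^*\,v,$$

which is a copy of the problem with one block. In this cell, $\alpha_i$ leads by at least the probability of the shortest string $u\alpha_iv$. Up to a factor $|\Sigma|^c$, that string outweighs all strings of any one length in the cell taken together. Hence the margin is at least $|\Sigma|^{-c}$ times the probability of *any* given length. This observation, Claim 1 below, replaces all the steps of [4] listed above.

The algorithm and the plan of combining a margin with a Chernoff bound are due to [4]. So is the idea of overwriting a wrong block by the right one, which we use in a length-preserving form. Greedy matching from either end is a standard device. Our contribution is the cell-by-cell estimate. The only outside results we use are the inequalities of Markov and Hoeffding.

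## 2 Preliminaries

Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$ and an integer $c\ge1$, and put $k=|\Sigma|^c$. The following definitions are equivalent to those of [4].

**Definition 1.** *The set $\mathrm{reg}_c^m$ consists of the patterns $\pi=x_0\alpha_1x_1\ldots\alpha_mx_m$ with distinct variables $x_i$ and blocks $\alpha_i\in\Sigma^c$. Such a pattern **generates** the strings in*

$$\mathrm{Lang}(\pi)=\Sigma^*\alpha_1\Sigma^*\cdots\alpha_m\Sigma^*.$$

*The class of these languages, over all $m\ge0$, is $\mathrm{REGPAT}_c$.*

Throughout, $pol$ is an increasing polynomial with values in $\{2,3,\ldots\}$ and $\sum_{h\ge0}1/pol(h)\le1$. The symbol $\#\notin\Sigma$ denotes a pause.

**Definition 2.** *Let $L\subseteq\Sigma^*$. A distribution $prob$ on $L\cup\{\#\}$ is **$pol$-regular** if*

$$prob(\sigma)=w(|\sigma|)\,|\Sigma|^{-|\sigma|}\qquad\text{for all }\sigma\in L,$$

*where $w$ is a non-increasing function on the lengths occurring in $L$ and $w(h)\ge1/pol(h)$.*

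*A **text** for $L$ is a sequence of independent draws from such a distribution. It is **pause-free** if $prob(\#)=0$. An **informant** for $L$ is a pause-free text for $\Sigma^*$ whose strings are labeled by membership in $L$.*

In a text, strings outside $L$ have probability zero. Thus $prob(\Sigma^h)$ is the probability that an example is a string of length $h$.

**Definition 3.** *A learner **probabilistically exactly learns** $\mathrm{REGPAT}_c$ from one of these sources if for every $pol$ there is a polynomial $q$ with the following property. For every target $\pi$, every $pol$-regular source for $\mathrm{Lang}(\pi)$ and every confidence parameter $\delta$, with probability at least $1-\delta$ the learner reads at most $q(|\pi|,1/\delta)$ examples, outputs a pattern for $\mathrm{Lang}(\pi)$ and halts.*

Decreasing $\delta$ if necessary, we assume that it is rational and less than $1/2$.

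## 3 Main Result

Algorithm ***LRP*** uses a sample size $r$ and a length $f$, which [4] specifies through existence statements. We begin by supplying both. For $\varepsilon,\delta\in(0,1/2)$ let

$$r(\varepsilon,\delta,k)=\left\lceil\frac{2}{\varepsilon^2}\right\rceil\cdot\left\lceil\log_2\frac{4k}{\varepsilon^2\delta^3}\right\rceil .$$

Any larger, efficiently computable function bounded by a polynomial in $1/\varepsilon$, $1/\delta$ and $k$ would serve as well.

**Lemma 1.** *Let $X,Y\subseteq\Sigma^*$ satisfy $prob(X)\ge prob(Y)+\varepsilon$. Except with probability at most $\delta^3/k$, every initial segment of length at least $r=r(\varepsilon,\delta,k)$ of a sequence of independent examples has more entries in $X$ than in $Y$.*

*Proof.* Hoeffding's inequality [7] says that a sum of $t$ independent $[-1,1]$-valued variables, each of mean at least $\varepsilon$, is non-positive with probability at most $e^{-t\varepsilon^2/2}$. Apply it to the difference of the indicators of $X$ and $Y$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the failure probability is at most

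$$\sum_{t\ge r}e^{-t\varepsilon^2/2}\le\frac4{\varepsilon^2}\,e^{-r\varepsilon^2/2}\le\frac{\delta^3}{k}.\qquad∎$$

With $Y=\emptyset$, the lemma bounds the probability that the first $r$ examples all miss $X$.

**Proposition 1.** *Let $\pi\in\mathrm{reg}_c^m$ and $h\ge1$. A uniformly random string of length $h$ lies outside $\mathrm{Lang}(\pi)$ with probability at most $ckm/h$.*

*Proof.* Cut an infinite random string into pieces of length $c$. Wait for a piece equal to $\alpha_1$, then for a later piece equal to $\alpha_2$, and so on. Each wait takes $k$ pieces on average, so the number $T$ of symbols consumed has mean $ckm$. If $T\le h$, the first $h$ symbols form a string in $\mathrm{Lang}(\pi)$. Now apply Markov's inequality. ∎

From now on, $f\colon\mathbb N\to\mathbb N$ is any non-decreasing polynomial such that every $\pi\in\mathrm{reg}_c^m$ generates at least half of $\Sigma^{f(m)}$. This forces $f(m)\ge cm$. By Proposition 1 one can take $f(m)=2ckm$. The quadratic polynomial used in [4] also qualifies. For $n\ge1$ put

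$$\varepsilon_n=\frac1{2k\,f(n)\,pol(f(n))},\qquad r_n=r(\varepsilon_n,\delta/n,k).$$

(The argument $\delta/n$ is misprinted as $n/\delta$ in Step (1) of [4].) For a pattern $\rho$, let $X(\rho)$ be the set of strings in $\mathrm{Lang}(\rho)$ that have no proper prefix in $\mathrm{Lang}(\rho)$.

**Algorithm *LRP*** (Case *et al.* [4]). The parameters are $\Sigma$, $c$, $\delta$ and $pol$.

1. Draw examples until, for some $n\ge1$, at least $nr_n$ examples have been drawn and one of them is a string shorter than $cn$. Let $A$ be the multiset of all examples drawn, pauses included. For $1\le i\le n$, let $A_i$ consist of those numbered $i,i+n,i+2n,\ldots$. Set $\rho=x_0$.
2. For $i=1,\ldots,n$ do the following. If $A$ meets $X(\rho)$, go to Step (3). Otherwise take the lexicographically first $\beta\in\Sigma^c$ that maximizes the number of entries of $A_i$ in $X(\rho)\beta\Sigma^*$, and append $\beta x_i$ to $\rho$.
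3. Output $\rho$ and halt.

Fix a target $\pi=x_0\alpha_1x_1\ldots\alpha_mx_m$ and a $pol$-regular distribution on $L\cup\{\#\}$, where $L=\mathrm{Lang}(\pi)$. Write

$$\pi_i=x_0\alpha_1x_1\ldots\alpha_ix_i,\qquad X_i=X(\pi_i),\qquad Y_{i,\beta}=X_{i-1}\beta\Sigma^*.$$

**Claim 1.** *For every length $h$:*

(a) *$prob(Y_{i,\alpha_i})-prob(Y_{i,\beta})\ge prob(\Sigma^h)/k$ whenever $1\le i\le m$ and $\beta\in\Sigma^c\setminus\{\alpha_i\}$;*

(b) *$prob(X_m)\ge prob(\Sigma^h)$.*

*Proof.* (a) Given $\sigma\in L$, let $u$ be its shortest prefix generated by $\pi_{i-1}$, and let $v$ be its shortest suffix generated by $x_i\alpha_{i+1}\ldots\alpha_mx_m$. Any way of generating $\sigma$ from $\pi$ places $\alpha_i$ after $u$ and before $v$. So $\sigma$ belongs to the cell

$$C=u\,\Sigma^*\alpha_i\Sigma^*\,v.$$

Conversely, every string in $C$ lies in $L$ and has the same $u$ and $v$. Hence the cells partition $L$, and it suffices to prove (a) with its three sets intersected with one cell $C$.

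Let $\sigma_0=u\alpha_iv$, the unique shortest string in $C$. The only prefix in $X_{i-1}$ of a string in $C$ is $u$, so the strings in $C\cap Y_{i,\beta}$ have the form $u\beta\tau v$. The map

$$u\beta\tau v\longmapsto u\alpha_i\tau v$$

sends them injectively into $C\cap Y_{i,\alpha_i}$. It preserves length and therefore probability. It misses $\sigma_0$, because $u\beta v\notin C$. Thus

$$prob(C\cap Y_{i,\alpha_i})-prob(C\cap Y_{i,\beta})\ge prob(\sigma_0).$$

If $h<|\sigma_0|$, then $C\cap\Sigma^h$ is empty. Otherwise it has at most $|\Sigma|^{h-|uv|}$ elements, and

$$prob(C\cap\Sigma^h)\le w(h)\,|\Sigma|^{-|uv|}\le w(|\sigma_0|)\,|\Sigma|^{-|uv|}=k\cdot prob(\sigma_0).$$

(b) Here partition $L$ into the sets $u\Sigma^*$ with $u\in X_m$. The set $u\Sigma^*\cap\Sigma^h$ is empty if $h<|u|$, and otherwise has probability $w(h)|\Sigma|^{-|u|}\le prob(u)$. Sum over $u$. ∎

We can now prove the main theorem of [4].

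**Theorem 1.** *For every $c\ge1$ and every finite alphabet $\Sigma$ with $|\Sigma|\ge2$, Algorithm **LRP** probabilistically exactly learns $\mathrm{REGPAT}_c$ from text, from pause-free text and from informant. With probability at least $1-\delta$, it is correct and both its number of examples and its running time are polynomial in $m$ and $1/\delta$.*

*Proof.* A pause-free text is a text, and an informant becomes a text when its negative examples are replaced by pauses. So we consider texts only. By the choice of $f$,

$$prob(\Sigma^{f(m)})\ge\frac1{2\,pol(f(m))}\ge k\varepsilon_n\qquad\text{for all }n>m.\tag{$*$}$$

*Correctness.* For each $n>m$ consider the following statements.

- (I) The first $r_n$ examples include a member of $X_m$.
- (II) For $1\le i\le m$ and $\beta\ne\alpha_i$: among the examples numbered $i,i+n,i+2n,\ldots$, every initial segment of length at least $r_n$ has more entries in $Y_{i,\alpha_i}$ than in $Y_{i,\beta}$.

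These are $1+m(k-1)\le nk$ statements. By Claim 1 with $h=f(m)$, $(*)$ and Lemma 1, each fails with probability at most $\delta^3/(kn^3)$. So they all hold, simultaneously for all $n>m$, except with probability at most $\sum_{n\ge1}\delta^3/n^2\le\delta/2$.

Suppose they hold. The $n$ chosen in Step (1) exceeds $m$, since no string in $L$ is shorter than $cm$. Assume that round $i\le m$ starts with $\rho=\pi_{i-1}$, as round 1 does. Every string in $L$ has a proper prefix generated by $\pi_{i-1}$, so the algorithm does not stop, and by (II) it selects $\alpha_i$. Hence round $m+1$ starts with $\rho=\pi$. By (I), the algorithm then stops and outputs $\pi$.

*Number of examples.* Let $N=f(m)+1>m$. By $(*)$ and Lemma 1, a string of length $f(m)<cN$ occurs among the first $r_N$ examples, except with probability at most $\delta^3\le\delta/4$. If it does, Step (1) ends after at most $Q=Nr_N$ examples. This bound is polynomial in $m$ and $1/\delta$.

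*Running time.* The time is clearly polynomial in the total length of the data. Definition 2 allows examples far too long to be read in full, so for a bound in $m$ and $1/\delta$ alone we charge the learner only for the symbols it inspects.

In a run as above, Step (1) needs at most the first $cQ$ symbols of each example. Step (2) matches greedily, so it needs only the prefix that lies in $X_m$ and whether the example ends there. Let $K=1+\lceil4ckmQ/\delta\rceil$. Conditioned on having length $h>K$, an example is uniform on $L\cap\Sigma^h$. By Proposition 1, its first $K$ symbols already form a string in $L$ with probability

$$\frac{|L\cap\Sigma^K|\cdot|\Sigma|^{h-K}}{|L\cap\Sigma^h|}\ge\frac{|L\cap\Sigma^K|}{|\Sigma|^K}\ge1-\frac\delta{4Q}.$$

So, except with probability at most $\delta/4$, all the prefixes needed in Step (2) have length at most $K$, and the time is polynomial.

The three failure probabilities sum to at most $\delta$. ∎

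We close with a by-product. Claim 1 holds for every length and does not mention $pol$, so a learner can estimate the margin from the data.

**Theorem 2.** *The conclusion of Theorem 1 also holds for a learner that is given only $\Sigma$, $c$ and $\delta$. Its polynomial bounds depend on $pol$.*

*Proof.* The learner finds the least $n$ such that one of the first $n$ examples is a string shorter than $n$. Then $n>m$. It sets $\varepsilon=\delta/(4kn^2)$ and draws $r(\varepsilon,\delta/n,k)$ fresh examples. Using these as $A$ and as every $A_i$, it runs Steps (2) and (3) from $\rho=x_0$.

Let $\gamma=\sup_h prob(\Sigma^h)$. The event $n\le t$ requires one of the first $t$ examples to have one of $t$ lengths, so its probability is at most $t^2\gamma$. Taking $t=\lfloor\sqrt{\delta/(4\gamma)}\rfloor$ shows that $\varepsilon\le\gamma/k$, except with probability at most $\delta/4$. Given such an $n$, Claim 1 and Lemma 1 show that the votes and the stopping test are all correct, except with probability at most $nk\cdot\delta^3/(kn^3)\le\delta/4$.

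By $(*)$, we have $n\le f(m)+\lceil2\,pol(f(m))\ln(4/\delta)\rceil$, except with probability at most $\delta/4$. This bounds the number of examples by a polynomial. The running time is bounded as before, at a further cost of $\delta/4$. ∎

## 4 Conclusion

The combinatorial content of the theorem of Case *et al.* lies in one partition and one injection. Once both ends of an example are fixed, the shortest string of each cell supplies the margin, and no comparison of consecutive lengths is needed. The simpler argument also gives a better estimate. The margin is at least $1/(2k\,pol(f(m)))$, against $1/(2k\,f(m)\,pol(f(m)))$ in [4], and $f$ may be linear rather than quadratic. We have not addressed the heuristic learner that [4] studies experimentally.
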